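# The Round Complexity of Learning in Large Potential Games: A Single-Sample Fictitious Play Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

***Abstract*—The paper determines, up to small factors, how many rounds $n$ networked players need to learn an approximate equilibrium of a potential game with bounded utilities. The goal is a mixed profile in which fewer than $k$ players can gain more than a constant $\epsilon$. On a graph of diameter $D$, a variant of fictitious play that draws at most one sample per player per round reaches such a profile in $\tilde O(Dn/\sqrt k)$ rounds. The main result is a nearly matching lower bound for every distributed learning rule, even one with unlimited computation and messages of any polynomial length. For each $\eta>0$ there is an $\epsilon>0$ for which $\tilde\Omega(D_0n/k^{1/2+\eta})$ rounds are necessary whenever $k\le n/\ln^3n$. Here $D_0$ is the largest distance between two sets that each contain a tenth of the players.**

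***Index Terms*—Potential Games, Distributed Learning, Fictitious Play, Communication Complexity**

## I. Introduction

Potential games model large systems in which the incentives of individual agents are aligned with a common objective. Fictitious play (FP) [1] converges to equilibrium in these games [2], but each of its rounds needs all-to-all communication and an expectation over exponentially many action profiles.

Sampled FP [3] replaces the expectation by a Monte Carlo estimate. Swenson, Kar and Xavier reduced the cost to one sample per round [4]. They then showed that convergence survives when players communicate only over a connected graph [5].

These results make each round cheap, but they do not bound the number of rounds. It could be that players who compute exact expectations, or exchange much longer messages, learn far faster. This paper asks how the best possible learning time depends on the number of players and on the network, and whether a single-sample rule can attain it.

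Earlier work gives partial answers. Classical FP can take exponentially many rounds, or more, in potential games [6], [7]. Sequential best response finds an $\epsilon$-Nash equilibrium in $O(n/\epsilon)$ moves. Given exact expected utilities, natural policy gradient needs $\tilde O(\min\{\sqrt n,\Phi_{\max}\}\Phi_{\max}/\epsilon^4)$ iterations [8], where the range $\Phi_{\max}$ of the potential may be of order $n$; see also [9].

Lower bounds for all learning rules come from communication complexity [10]. In $n$-player potential games they are known for exact pure equilibria [11], and for mixed equilibria at exponentially small $\epsilon$ [12]. We know of no earlier bound showing that, at constant $\epsilon$, every rule needs a number of rounds polynomial in $n$.

The main contribution is such a bound (Theorem 2), together with a single-sample algorithm that nearly attains it (Theorem 1). Up to logarithms and an arbitrarily small loss in the exponent, the results on the complete graph read as follows:

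- Satisfying every player takes $n$ rounds.
- Satisfying all but a $1/\mathrm{polylog}(n)$ fraction takes $\sqrt n$ rounds.
- In between, tolerating fewer than $k$ exceptions takes $n/\sqrt k$ rounds.

On paths, cycles and square grids, each figure is multiplied by the diameter.

Several ingredients have precedents. Pinsker's inequality was used to control simultaneous updates in [8]. Encoding real variables by groups of two-action players, and coupling two teams by an imitation penalty, follows [12]. Our communication problem is a variant of pointer chasing [14], with sparse random inputs in the spirit of [15]. Converting alternations into multiples of a graph distance is familiar from [16], [17], and chain-like hard functions from [18]. The principal new ingredient is the multiscale counter of Lemma 2. It keeps many players dissatisfied throughout a long computation while utilities stay bounded.

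Section II fixes notation, Section III reviews sampled FP, and Section IV describes the distributed model. Section V gives the algorithm and Section VI the lower bound. Section VII proves the supporting lemmas, and Section VIII concludes.

## II. Preliminaries

A game has players $N=\{1,\dots,n\}$, finite action sets $Y_i$ of size $m_i\le m$, and utilities $u_i:\prod_jY_j\to[0,1]$. It is a potential game if there is a function $\phi$ with
$$u_i(y_i,y_{-i})-u_i(y_i',y_{-i})=\phi(y_i,y_{-i})-\phi(y_i',y_{-i})$$
for all $i,y_i,y_i',y_{-i}$. One player's action changes $\phi$ by at most $1$, so $\max\phi-\min\phi\le n$.

A mixed profile $q=(q_1,\dots,q_n)$ is identified with the product distribution, and an action with its point mass. The multilinear extensions of $u_i$ and $\phi$ are denoted $U_i$ and $\Phi$. The *regret* of player $i$ at $q$ is $\max_{\alpha\in Y_i}U_i(\alpha,q_{-i})-U_i(q)$.

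We call $q$ an *$(\epsilon,k)$-equilibrium* if fewer than $k$ players have regret greater than $\epsilon$. The case $k=1$ is the usual $\epsilon$-Nash equilibrium. Larger $k$ gives the weak approximate equilibria of [13].

## III. Sampled Fictitious Play

In FP, $q_i$ is the empirical distribution of the actions of player $i$. She selects a best response $a_i$ to $q_{-i}$ and sets
$$q_i\leftarrow q_i+\gamma(a_i-q_i),\tag{1}$$
with $\gamma=1/(t+1)$ in round $t$. In the single-sample variant of [4], [5], she instead maximizes an estimate $\hat U_i$. In each round she draws one test action $a^*_{-i}$ from her belief about the others and sets
$$\hat U_i(\alpha)\leftarrow(1-\rho)\hat U_i(\alpha)+\rho\,u_i(\alpha,a^*_{-i}),\qquad\alpha\in Y_i.\tag{2}$$

## IV. Distributed Setup

We use the communication structure of [5], with a bound on message length.

**A.1.** *The players are the vertices of a connected graph $G$. Each knows $G$, the action sets, the parameters of the task, and her own utility function.*

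**A.2.** *In each round, a player may send each neighbor one message of at most $n^c$ bits, where $c$ is a fixed positive integer. She receives no other information.*

**A.3.** *Players have unlimited computation and may use private and shared randomness. After $T$ rounds, each player $i$ outputs a mixed strategy $q_i$.*

A procedure meeting **A.1**–**A.3** is a *distributed learning rule*. On the complete graph, players can announce their actions and hence compute their realized payoffs. The model therefore includes the uncoupled dynamics of [10], classical FP and payoff-based rules. The output may be either the current strategy or the empirical distribution.

Let $D$ be the diameter of $G$. Let $D_0\ge1$ be the largest distance between two disjoint sets of at least $n/10$ vertices each. On complete graphs, paths, cycles and square grids, $D_0=\Theta(D)$.

## V. A Fast Distributed Implementation

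### A. Algorithm Setup

The algorithm keeps the recursions (1) and (2), but differs from [5] in three ways. Information is relayed rather than averaged. Only players with a substantial estimated gain move. Finally, the weights are rescheduled in epochs, with $\gamma$ determined by the number of movers.

Fix $\epsilon,\delta\in(0,1)$ and $1\le k\le n$, and put
$$E=\left\lfloor\frac{32\,n\sqrt m}{\epsilon^2\sqrt k}\right\rfloor,\qquad R=\left\lceil\frac{32}{\epsilon^2}\ln\frac{2nm(E+1)}{\delta}\right\rceil .$$

### B. Algorithm

*Initialize*

(i) Every player stores the profile $q$ in which each $q_i$ is uniform.

*Iterate (one epoch)*

(ii) For $t=1,\dots,R$, player $i$ draws a test action from $q_{-i}$ and applies (2) with $\rho=1/t$.

(iii) She selects $a_i\in\arg\max_\alpha\hat U_i(\alpha)$. She is *active* if $\hat U_i(a_i)-\sum_\alpha q_i(\alpha)\hat U_i(\alpha)>3\epsilon/4$.

(iv) For $D$ rounds, each player forwards what she knows about who is active and which actions they selected. All players thereby learn the set $I$ of active players and $(a_i)_{i\in I}$.

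(v) If $|I|<k$, the players stop and output $q$. Otherwise every player applies (1) to each $q_i$, $i\in I$, with $\gamma=\epsilon/(8\sqrt{m|I|})$.

A round requires at most one sample per player and $O(n\log(m+1))$ bits per link.

### C. Convergence Result

**Theorem 1.** *In any potential game with utilities in $[0,1]$, with probability at least $1-\delta$, the algorithm stops at an $(\epsilon,k)$-equilibrium within $(E+1)(R+D)$ rounds. For fixed $\epsilon,\delta,m$, this is $O\big((D+\log n)\,n/\sqrt k\big)$.*

*Proof.* By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all estimates used in the first $E+1$ epochs have error at most $\epsilon/8$. Work on this event. An inactive player then has regret at most $\epsilon$, so the output is correct. An active player satisfies $U_i(a_i,q_{-i})-U_i(q)\ge\epsilon/2$.

Consider an update from $q$ to $q'$. All probabilities stay positive. For $i\in I$ there is a number $\ell_i>0$ such that
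$$\ln\frac{q_i'(\alpha)}{q_i(\alpha)}=\ln(1-\gamma)+\ell_i\mathbf 1\{\alpha=a_i\}.\tag{3}$$
Bounding relative entropy by its symmetrization gives
$$\mathrm{KL}(q_i'\|q_i)\le\sum_\alpha(q_i'(\alpha)-q_i(\alpha))\ln\frac{q'_i(\alpha)}{q_i(\alpha)}\le\gamma\ell_i .$$
Put $\ell=\sum_{i\in I}\ell_i$ and $w=\gamma|I|$. By convexity and additivity, the profile $q^s$ with marginals $q_i+s(q_i'-q_i)$ has $\mathrm{KL}(q^s\|q)\le\gamma\ell$ for $s\in[0,1]$.

The function $y_{-i}\mapsto u_i(a_i,y_{-i})-U_i(q_i,y_{-i})$ takes values in $[-1,1]$. By Pinsker's inequality, its mean under $q^s$ is at least $\epsilon/2-\sqrt{2\gamma\ell}$. The derivative of $\Phi(q^s)$ is $\gamma$ times the sum of these means over $I$. Since $\gamma w=\epsilon^2/(64m)$,
$$\Phi(q')-\Phi(q)\ge\frac{\epsilon w}{2}-\frac{\epsilon}{\sqrt{32m}}\sqrt{w\ell}.\tag{4}$$

Now sum over the updates made in the first $E+1$ epochs. The quantity $\sum_{i,\alpha}\ln q_i(\alpha)$ is maximal at the initial profile. Hence (3) and $-\ln(1-\gamma)\le2\gamma$ give $\sum\ell\le2m\sum w$. By (4) and Cauchy–Schwarz,
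$$n\ge\frac\epsilon2\sum w-\frac\epsilon4\sum w=\frac\epsilon4\sum w .$$
Each update has $w\ge(\epsilon/8)\sqrt{k/m}$, so there are at most $E$ updates. □

## VI. A Lower Bound for All Learning Rules

### A. Some Additional Definitions

We reduce from the following *hidden path problem*, with parameters $K$, $\nu$ and $W=\nu^3$.

An input consists of layers $1,\dots,K+1$. Each layer is a list of $\nu$ edges, and an edge is a pair (tail, head) in $\{1,\dots,W\}^2$. Alice holds the odd layers and Bob the even ones.

The input is random. Fix $p_0=1$. Draw $p_1,\dots,p_{K+1}\in\{1,\dots,W\}$ and $i_1,\dots,i_{K+1}\in\{1,\dots,\nu\}$ independently and uniformly. Edge number $i_t$ of layer $t$ is $(p_{t-1},p_t)$. All other edges are independent and uniform. The task is to find $p_K$.

Call an instance *clean* if, for each $0\le t\le K$, the heads in layer $t$ and the tails in layer $t+1$ are all distinct, apart from the two planted occurrences of $p_t$. Layer $0$ is regarded as empty. A union bound shows that an instance is clean with probability at least $1-2(K+1)/\nu$.

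### B. Main Result

**Theorem 2.** *For every $\eta>0$ there is an $\epsilon>0$ such that the following holds for every $c$ and all sufficiently large $n$. Let $G$ be any connected graph on $n$ vertices, and let $1\le k\le n/\ln^3n$. Suppose a distributed learning rule outputs an $(\epsilon,k)$-equilibrium with probability at least $1/2$ in every two-action potential game with utilities in $[0,1]$. Then*
$$T\ \ge\ \frac{D_0\,n}{k^{1/2+\eta}\,\ln^{14}n}.$$

*Proof.* We may assume $\eta\le1/10$. Take sets $P,Q$ of at least $n/10$ players each, at distance $D_0$, and let $\nu=n^{c+8}$.

Lemma 3 supplies $\epsilon$, an integer $K$ with
$$\frac{8n}{k^{1/2+\eta}\ln^{14}n}\le K\le n,\tag{5}$$
and a game for each hidden path input. Alice knows the utilities of all players outside $Q$, and Bob those of all players outside $P$. On a clean instance, the strategies of the players in $P$ at any $(\epsilon,k)$-equilibrium determine $p_K$.

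Run the rule on this random game. By averaging, we can fix its randomness so that it still succeeds with probability at least $1/2$ over the instance.

Alice and Bob simulate the rule in periods of $D_1=\lceil D_0/2\rceil$ rounds. Suppose both know all messages sent before a period. By induction on $j$, a message sent by player $v$ in round $j$ of the period is determined by that history and by the utilities of the players within distance $j-1$ of $v$.

Since $2(D_1-1)<D_0$, this ball cannot meet both $P$ and $Q$. Thus every message of the period can be computed by Alice or by Bob, and the graph determines by whom. One transmission in each direction, of $n^{c+4}$ bits, brings both parties up to date.

At the end, Alice computes the outputs of the players in $P$ and sends the decoded value of $p_K$. This protocol has $2\lceil T/D_1\rceil+1$ messages and succeeds with probability at least $1/2-o(1)$.

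By Lemma 1, a protocol with at most $K-1$ such messages succeeds with probability $O(n^{-1/2})$. Hence $2\lceil T/D_1\rceil+1\ge K$, and so $T\ge D_0(K-3)/4\ge D_0K/8$. Now apply (5). □

### C. Discussion

When $D_0=\Theta(D)$, or when $D$ is polylogarithmic, Theorems 1 and 2 differ by a factor $k^\eta\,\mathrm{polylog}(n)$. In the worst case, therefore, exact expectations and long messages save almost no rounds over a single sample per round. The network, on the other hand, has a real cost: its diameter multiplies the learning time, and no pipelining scheme can make that cost additive. For $k=1$ the two bounds match up to logarithms.

The theorems also identify the best exponent for the *average* regret of the players on the complete graph. Taking $k=\lceil\epsilon n\rceil$ in Theorem 1 gives average regret at most $2\epsilon$ in $\tilde O(\sqrt n)\,\mathrm{poly}(m/\epsilon)$ rounds. Conversely, a profile with average regret at most $\epsilon/(2\ln^3n)$ is an $(\epsilon,\lfloor n/\ln^3n\rfloor)$-equilibrium. So no rule guarantees average regret $\epsilon$ in $n^\alpha\,\mathrm{poly}(1/\epsilon)$ rounds with $\alpha<1/2$.

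The square root has a simple origin. The vote margin of a group of $k$ players ranges over an interval of length $2k$ and fluctuates by about $\sqrt k$. It therefore has about $\sqrt k$ distinguishable values. The construction makes a few such groups perform nearly $\sqrt k$ sequential steps, and then places about $n/k$ of these units in series.

## VII. Intermediate Results

### A. Hardness of the Hidden Path Problem

**Lemma 1.** *Consider a deterministic protocol with $r\le K-1$ alternating messages of $b$ bits each, in which Alice speaks first and the output is a function of the transcript. It finds $p_K$ with probability at most*
$$\frac1W+\sqrt{\frac{2K^3\,(b+\ln(2W^2))}{\nu}}.$$

*Proof.* Let $\mu$ be the uniform distribution on inputs, with nothing planted. Let $\zeta=(i_t,p_t)_{t=1}^{K+1}$, and let $\mathcal E_t$ be the set of inputs in which edge $i_t$ of layer $t$ is $(p_{t-1},p_t)$. Given $\zeta$, the true input has law $\mu(\cdot\mid\bigcap_t\mathcal E_t)$, and $\mu(\bigcap_t\mathcal E_t)=W^{-2(K+1)}$.

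We compare the true process with an auxiliary experiment that plants one edge at a time. Draw $\zeta$, and let $\mathcal R_0$ be the set of all inputs. At step $t=1,\dots,K+1$:

- Put $Z_t=W^2\mu(\mathcal E_t\mid\mathcal R_{t-1})$. If $Z_t=0$, abort and set all later $Z_s$ to $0$.
- If $t\le r$, draw message $t$ from its law under $\mu(\cdot\mid\mathcal R_{t-1}\cap\mathcal E_t)$. Let $c_t$ be the probability of the message drawn. Let $\mathcal R_t$ be the set of inputs in $\mathcal R_{t-1}\cap\mathcal E_t$ that produce it.
- If $t>r$, put $c_t=1$ and $\mathcal R_t=\mathcal R_{t-1}\cap\mathcal E_t$.

Then
$$\mu(\mathcal R_t)=\prod_{s\le t}Z_sc_s/W^2.\tag{6}$$
Taking $t=K+1$ shows that the true probability of a pair ($\zeta$, transcript) equals its auxiliary probability times $Z=\prod_tZ_t$.

In the auxiliary experiment the transcript is generated without using $p_K$, so it yields $p_K$ with probability at most $1/W$. The true failure probability is therefore at least $\mathbb E\min(Z,1)-1/W$, where expectations refer to the auxiliary experiment. It remains to bound $\mathbb E(1-Z)_+$.

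Let $\mathcal G_t$ be the event that $Z_1,\dots,Z_t\ge1/2$. We have $Z_1=1$ and
$$(1-Z)_+\le2\sum_{t=2}^{K+1}\mathbf 1_{\mathcal G_{t-1}}(1-Z_t)_+.\tag{7}$$
Indeed, on $\mathcal G_{K+1}$ this follows from $Z\ge1-\sum_t(1-Z_t)_+$. Otherwise the first $t$ with $Z_t<1/2$ contributes more than $1$.

Each $\mathcal R_t$ is the product of a set of Alice's inputs and a set of Bob's. Step $t$ changes only the factor of the owner of layer $t$. Hence $Z_t=W^2\mu(\mathcal E_t\mid\mathcal R_{t-2})$ on $\mathcal G_{t-1}$.

Given the first $t-2$ steps, the triple $(i_t,p_{t-1},p_t)$ is uniform. The conditional mean of $(1-W^2\mu(\mathcal E_t\mid\mathcal R_{t-2}))_+$ is thus the average, over the edges of layer $t$, of their total variation distance from uniform under $\mu(\cdot\mid\mathcal R_{t-2})$. As $\mu$ is a product measure, the corresponding relative entropies sum to at most $\ln(1/\mu(\mathcal R_{t-2}))$. By Pinsker's inequality, the average is at most
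$$\sqrt{\ln(1/\mu(\mathcal R_{t-2}))/(2\nu)}.$$

On $\mathcal G_{t-2}$, (6) bounds the logarithm by $K\ln(2W^2)+\sum_{s\le t-2}\ln(1/c_s)$. Each $\ln(1/c_s)$ has conditional mean at most $b$. Since $\mathcal G_{t-1}\subseteq\mathcal G_{t-2}$, Jensen's inequality bounds the mean of each summand in (7) by $\sqrt{K(b+\ln(2W^2))/(2\nu)}$. The lemma follows. □

### B. A Multiscale Counter

By the Gilbert–Varshamov bound, we may identify $\{1,\dots,W\}$ with words in $\{0,1\}^L$ that pairwise differ in at least $L/4$ places, where $L=O(\log W)$. On $\mathbb R^L$ we use the inner product $\langle z,z'\rangle=\frac4L\sum_iz_iz_i'$, with the associated norm $|\cdot|$ and gradient $\nabla$. Distinct codewords are then at distance at least $1$.

Let $K=BM^J$, with integers $B,J\ge1$ and $M\ge2$. We introduce *registers* $(s,j,r)$, indexed by a block $1\le s\le B$, a level $1\le j\le J$ and a position $1\le r\le M$. Each register has a *height* $h_{s,j,r}\in\mathbb R$ and a *word* $z_{s,j,r}\in\mathbb R^L$. Let $x=(x_\ell)$ list all these real coordinates.

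For a constant $C_0$ chosen below, put $S_j=L(C_0M)^j$. A coordinate $\ell$ at level $j$ has *weight* $\sigma_\ell=S_j$ if it is a height, and $\sigma_\ell=S_j/L$ if it belongs to a word.

**Lemma 2.** *There are absolute constants $C_0\ge3$ and $\Lambda\ge1$ with the following property. Put $\tau=C_0^{-3}M^{-2}$. From their respective inputs, Alice and Bob can form smooth functions $F_A(x)$ and $F_B(x)$ such that:*

*(a) For all real $x$ and all $\ell,\ell'$, both $|\partial_\ell F_A|$ and $|\partial_{\ell'}\partial_\ell F_A|$ are at most $\Lambda\sigma_\ell$. Moreover, $\partial_\ell F_A$ depends only on the block containing $\ell$ and the adjacent blocks. The same holds for $F_B$.*

*(b) Let the instance be clean and let $F=F_A+F_B$. Suppose $x$ lies in the unit cube and, for every $\ell$,*
$$x_\ell<1\Rightarrow\partial_\ell F(x)\le\tau\sigma_\ell,\qquad x_\ell>0\Rightarrow\partial_\ell F(x)\ge-\tau\sigma_\ell.\tag{8}$$
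*Then $|z_{B,J,M}-p_K|<0.41$.*

*Proof.* **Step 1: tests and successors.** Fix a smooth $\theta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/3]$, equals $1$ on $[2/3,\infty)$, and has positive derivative in between. Put
$$\beta(z)=1-\theta(4|z|^2),\qquad\tilde\beta(z)=1-\theta(4|z|^2-\tfrac13).$$
Both vanish for $|z|\ge1/2$, and $\tilde\beta=1$ for $|z|^2\le1/6$.

Let $\mathrm{He}_t$ and $\mathrm{Ta}_t$ be the sets of heads and tails in layer $t$. For $w\in\mathrm{Ta}_t$, let $w^+$ be the head of the first edge of that layer with tail $w$. For $1\le t\le K$ define
$$V_t(z)=\sum_{w\in\mathrm{He}_t}\beta(z-w)+\sum_{w\in\mathrm{Ta}_{t+1}}\beta(z-w)-\frac32,\qquad f_t(z)=\sum_{w\in\mathrm{Ta}_t}\tilde\beta(z-w)\,w^+ .$$

On a clean instance, $V_t(z)=\frac12-2\theta(4|z-p_t|^2)$ when $|z-p_t|\le1/2$, and $V_t\le-1/2$ elsewhere. Consequently there are absolute constants $c_*>0$ and $0<\varrho_1<\varrho_2<6^{-1/2}$ such that, on clean instances:

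- (V1) If $V_t(z)\ge-1/4$, then $\nabla V_t(z)$ is a nonnegative multiple of $p_t-z$. If $|V_t(z)|\le1/4$, then $|\nabla V_t(z)|\ge c_*$.
- (V2) If $V_t(z)>1/4$, then $|z-p_t|<\varrho_1$. If $V_t(z)\le1/8$, then $|z-p_t|\ge\varrho_2$.
- (V3) If $|z-p_{t-1}|<\varrho_1$, then $f_t(z)=p_t$.

**Step 2: the function.** Give each register a *switch* $\xi_{s,j,r}\in\{0,1\}$. Let the *digit* $c_{s,j}$ be the number of leading ones in $(\xi_{s,j,1},\dots,\xi_{s,j,M-1})$. Put
$$t_{s,j}=(s-1)M^J+\sum_{i=j+1}^Jc_{s,i}M^{i-1},\qquad0\le j\le J.$$
The *target* of register $(s,j,r)$ is $t(s,j,r)=t_{s,j}+rM^{j-1}\in\{1,\dots,K\}$. It depends only on switches at higher levels of block $s$.

The *source* of block $s$ is the register $(s,i,c_{s,i})$, where $i$ is the lowest level with a nonzero digit. If all digits vanish, the source is $(s-1,J,M)$. Here $(0,J,M)$ is a fixed extra register with switch $1$, word $p_0$ and target $0$. In all cases the source has target $t_{s,0}$.

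Each level has a *gate* $\chi_{s,j}$ and a *hint* $o_{s,j}$:
$$(\chi_{s,j},o_{s,j})=\begin{cases}\big(\xi_{\rm source},\ f_{t_{s,0}+1}(z_{\rm source})\big),&j=1,\\ \big(\xi_{s,j-1,M},\ z_{s,j-1,M}\big),&j\ge2.\end{cases}$$
With $\kappa=(C_0M)^{-2}$, define
$$F(x)=\mathbb E_\xi\sum_{s,j,r}\Big[S_j\,h_{s,j,r}V_{t(s,j,r)}(z_{s,j,r})-\kappa S_j\,\chi_{s,j}\,|z_{s,j,r}-o_{s,j}|^2\Big].\tag{9}$$
In the expectation the switches are independent, with $\mathbb P(\xi_{s,j,r}=1)=\theta(h_{s,j,r})$. We call the two kinds of summand *test terms* and *hint terms*. Their *coefficients* are $S_j$ and $\kappa S_j$.

For fixed $\xi$, each of the two sums in a function $V_t$ involves only one layer, as does each level-one hint term. Assign these pieces to the owners of those layers, and everything else to Alice. Taking expectations gives $F=F_A+F_B$.

**Step 3: derivative bounds.** First restrict all coordinates to $[-1,2]$. Fix $\xi$, and divide a term, or one party's piece of it, by its coefficient. The bumps about distinct codewords have disjoint interiors. So the result is locally a smooth function, with absolutely bounded derivatives up to order two, of one height and a bounded number of bounded inner products.

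It is therefore bounded by an absolute constant $C$. Its height derivatives are at most $C$, and its word-coordinate derivatives are at most $C/L$. These derivative bounds persist after one further partial differentiation.

The expectation over $\xi$ is affine in each $\theta(h_{s,j,r})$, and its derivative in that parameter is a difference of two conditional expectations. The same bounds thus hold after taking the expectation, with a larger absolute $C$ that does not depend on $C_0$.

Apart from its own test term, register $(s,j,r)$ can affect only the following:

- test terms of block $s$ at levels below $j$;
- hint terms of block $s$ at levels at most $j+1$;
- level-one hint terms of block $s+1$.

Their coefficients sum to at most
$$2MS_{j-1}+3\kappa MS_{j+1}=5S_j/C_0.\tag{10}$$
This proves (a) when all coordinates lie in $[-1,2]$. To obtain it everywhere, compose each coordinate with a fixed smooth map $\mathbb R\to[-1,2]$ that has bounded derivatives and is the identity on $[0,1]$. This changes neither values nor derivatives on the unit cube.

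Choose $C_0$ so large that
$$\frac{5C+1}{C_0}<\min\Big\{\frac18,\frac{c_*}3\Big\},\qquad\frac1{C_0}<2(\varrho_2-\varrho_1).$$

Now assume the hypotheses of (b). For a level-$j$ word $z$ and any codeword $p$, (8) and Cauchy–Schwarz give
$$\langle\nabla_zF,\,p-z\rangle\le\tau S_j|p-z|.\tag{11}$$

**Step 4: every switch is deterministic.** Call a register $(h,z)$ with target $t$ *open* if $h\le1/3$. Call it *locked* if $h=1$ and $|z-p_t|<\varrho_1$. We show, from level $J$ downward, that every register is open or locked.

Suppose this holds above level $j$. The switches there are deterministic, so a level-$j$ register has a deterministic target $t$. By (10),
$$\partial_hF=S_j(V_t(z)+e),\qquad\nabla_zF=S_j(h\nabla V_t(z)+e'),\qquad|e|,|e'|\le5C/C_0.$$
Let $h>1/3$. Then (8) gives $V_t(z)\ge-1/4$. If also $V_t(z)\le1/4$, then (V1) gives
$$\langle\nabla_zF,p_t-z\rangle\ge S_j\Big(\frac{c_*}3-\frac{5C}{C_0}\Big)|p_t-z|>\tau S_j|p_t-z|,$$
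contrary to (11). So $V_t(z)>1/4$. Then $\partial_hF>\tau S_j$, and (8) forces $h=1$. By (V2) the register is locked.

Thus a switch equals $1$ exactly when its register is locked.

**Step 5: a correct hint forces a lock.** Suppose a level-$j$ register with target $t$ has gate $1$ and a hint $o$ with $|o-p_t|<\varrho_1$. Assume for a contradiction that it is open.

Then $\theta(h)=\theta'(h)=0$, and every use of its word in forming a hint has gate $0$. Hence, exactly,
$$\partial_hF=S_jV_t(z),\qquad\nabla_zF=S_j\big(h\nabla V_t(z)+2\kappa(o-z)\big).$$
Since $h<1$, (8) gives $V_t(z)\le\tau\le1/8$, and so $|z-p_t|\ge\varrho_2$. Either $h=0$, or (8) gives $V_t(z)\ge-\tau$. In both cases $\langle h\nabla V_t(z),p_t-z\rangle\ge0$, by (V1). Therefore
$$\langle\nabla_zF,p_t-z\rangle\ge2\kappa S_j(\varrho_2-\varrho_1)|p_t-z|.$$
As $\tau=\kappa/C_0$, this contradicts (11).

**Step 6: the counter has finished.** We prove that $(s,j,M)$ is locked, by induction on $s$ and, within a block, on $j$. The extra register counts as locked.

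Consider register $(s,j,c_{s,j}+1)$, whose target is $t_{s,j-1}+M^{j-1}$.

If $j=1$, the source is locked, either by the definition of the digits or by induction on $s$. The gate is then $1$, and the hint equals $p_{t_{s,0}+1}$ by (V3). If $j\ge2$, register $(s,j-1,M)$ is locked by induction, and its target is also $t_{s,j-1}+M^{j-1}$.

In either case Step 5 shows that $(s,j,c_{s,j}+1)$ is locked. By the definition of the digit, this is possible only if $c_{s,j}+1=M$, which completes the induction.

Finally, $(B,J,M)$ has target $K$, and $\varrho_1<0.41$. □

### C. From the Counter to a Game

**Lemma 3.** *For each $\eta\in(0,1/10]$ there is an $\epsilon>0$ with the following property. Fix $c$, and let $n$ be sufficiently large, $\nu=n^{c+8}$ and $1\le k\le n/\ln^3n$. Let $P,Q$ be disjoint sets of at least $n/10$ players each. There are an integer $K$ satisfying (5), and a map from hidden path inputs to two-action potential games with utilities in $[0,1]$, such that:*

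*(a) The utilities of players outside $Q$ depend only on Alice's input. Those of players outside $P$ depend only on Bob's.*

*(b) On a clean instance, a fixed function of $(q_i)_{i\in P}$ returns $p_K$ for every $(\epsilon,k)$-equilibrium $q$.*

*Proof.* **Step 1: parameters.** Choose an integer $M\ge2$ with $M\ge(C_0M)^{1-2\eta}$. Let $\tau$ be as in Lemma 2, and put $\epsilon=\tau/(500\Lambda)$. These depend only on $\eta$. Below, implied constants may depend on $\eta$ and $c$. Set
$$d=\lceil M(L+1)\ln n\rceil,\quad\delta_0=\frac\tau{12\Lambda d},\quad\lambda=\frac{1400\Lambda d}{\delta_0\tau},\quad g=\max\{6k,\lceil8\lambda LC_0M\rceil^2\}.$$
Then $d=O(\ln^2n)$, $\lambda L=O(\ln^5n)$ and $g=O(k\ln^{10}n)$.

Let $J$ be the largest integer with $8\lambda S_J\le\sqrt g$. Let $B=\lfloor n/(10gd)\rfloor$ and $K=BM^J$. For large $n$ we have $1\le J\le\ln n$, so a block has at most $d$ coordinates. Also $B\ge n/(20gd)$ and $K\le n$.

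By the choice of $M$ and the maximality of $J$, we have $M^J\ge g^{1/2-\eta}/O(\ln^5n)$. Therefore
$$K\ge\frac n{g^{1/2+\eta}\,O(\ln^7n)}\ge\frac n{k^{1/2+\eta}\,O(\ln^{13}n)},$$
which gives (5).

**Step 2: the game.** All players have actions $\pm1$. To each coordinate $\ell$ assign groups $P_\ell\subset P$ and $Q_\ell\subset Q$ of $g$ players each, all disjoint. Define
$$X_\ell(y)=\frac{\sum_{i\in P_\ell}y_i}{\lambda\sqrt g\,\sigma_\ell},\qquad X'_\ell(y)=\frac{\sum_{i\in Q_\ell}y_i}{\lambda\sqrt g\,\sigma_\ell}.$$
Let $\psi(0)=0$, and let $\psi'(v)$ be $v/\delta_0$ truncated to $[-1,1]$. Put $\omega(v)=\psi(\mathrm{dist}(v,[0,1]))$, and set
$$\Psi(x,x')=F_A(x)+F_B(x')-\Lambda\sum_\ell\sigma_\ell\big[2\psi(x_\ell-x'_\ell)+4\omega(x_\ell)+4\omega(x'_\ell)\big].$$
The potential and the utilities are
$$\phi(y)=\frac{\lambda\sqrt g}{14\Lambda}\Psi(X(y),X'(y)),\qquad u_i(y)=\frac{1+\phi(y)-\phi(-y_i,y_{-i})}2 .$$
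This is a potential game with potential $\phi$. The term $F_B$ cancels from $u_i$ when $i\notin Q$, and $F_A$ cancels when $i\notin P$. This proves (a).

The partial derivatives of $\Psi$ in $x_\ell$ and $x'_\ell$, divided by $\sigma_\ell$, are
$$\begin{aligned}H_\ell&=\sigma_\ell^{-1}\partial_\ell F_A(x)-2\Lambda\psi'(x_\ell-x'_\ell)-4\Lambda\omega'(x_\ell),\\H'_\ell&=\sigma_\ell^{-1}\partial_\ell F_B(x')+2\Lambda\psi'(x_\ell-x'_\ell)-4\Lambda\omega'(x'_\ell).\end{aligned}\tag{12}$$
By Lemma 2(a), each is bounded by $7\Lambda$, depends on at most $4d$ coordinates, and is $(7\Lambda/\delta_0)$-Lipschitz in each of them.

When a player in $P_\ell$ changes from $-1$ to $+1$, $X_\ell$ traverses a segment of length $2/(\lambda\sqrt g\,\sigma_\ell)$. The change in $\phi$ is the average of $H_\ell/(7\Lambda)$ over that segment. The same holds for $Q_\ell$ and $H'_\ell$, and the remaining players do not affect $\phi$. Hence all utilities lie in $[0,1]$.

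**Step 3: equilibrium forces small derivatives.** Let $q$ be an $(\epsilon,k)$-equilibrium, and put $x=\mathbb E_qX$ and $x'=\mathbb E_qX'$.

Actions are independent and $\sigma_\ell\ge1$, so each coordinate of $(X,X')$ has standard deviation at most $1/\lambda$. The segment above has length at most $2/\lambda$. Thus for $i\in P_\ell$,
$$U_i(+1,q_{-i})-U_i(-1,q_{-i})=\frac{H_\ell(x,x')+e_i}{7\Lambda},\qquad|e_i|\le4d\cdot\frac{7\Lambda}{\delta_0}\cdot\frac3\lambda\le\frac\tau{16}.$$

By (12),
$$x_\ell\ge1+\delta_0\Rightarrow H_\ell\le-\Lambda,\qquad x_\ell\le-\delta_0\Rightarrow H_\ell\ge\Lambda.\tag{13}$$
Suppose $H_\ell(x,x')>\tau/8$. Then $x_\ell\le2$, so the mean actions in $P_\ell$ sum to at most $2\lambda\sqrt g\,\sigma_\ell\le g/4$.

It follows that at least $g/6\ge k$ of these players have mean action at most $1/2$. Each of them plays $-1$ with probability at least $1/4$, and so has regret at least $\tau/(448\Lambda)>\epsilon$. This is a contradiction. The opposite sign and the groups $Q_\ell$ are handled in the same way, so
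$$|H_\ell(x,x')|,\ |H'_\ell(x,x')|\le\tau/8\qquad\text{for all }\ell.\tag{14}$$

**Step 4: decoding.** By (13), its analogue for $H'_\ell$, and (14), both $x_\ell$ and $x'_\ell$ lie in $(-\delta_0,1+\delta_0)$. Also $|x_\ell-x'_\ell|<\delta_0$, since otherwise (12) would give $|H_\ell-H'_\ell|\ge2\Lambda$.

Define $x^*_\ell=1$ if $\max(x_\ell,x'_\ell)>1$, $x^*_\ell=0$ if $\min(x_\ell,x'_\ell)<0$, and $x^*_\ell=x_\ell$ otherwise. Then $x^*$ lies in the unit cube and is within $\delta_0$ of both $x$ and $x'$ in every coordinate.

Add the two lines of (12), and use (14) and Lemma 2(a). This yields
$$\Big|\sigma_\ell^{-1}\partial_\ell F(x^*)-4\Lambda\big(\omega'(x_\ell)+\omega'(x'_\ell)\big)\Big|\le\frac\tau4+6d\Lambda\delta_0<\tau .$$
If $x^*_\ell<1$, both values of $\omega'$ are nonpositive. If $x^*_\ell>0$, both are nonnegative. Hence $x^*$ satisfies (8).

On a clean instance, Lemma 2(b) now places the word of register $(B,J,M)$ in $x$ within $0.41+2\delta_0<1/2$ of $p_K$. The nearest codeword is therefore $p_K$. Since $x$ is determined by $(q_i)_{i\in P}$, this proves (b). □

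## VIII. Conclusions

In potential games with bounded utilities, about $Dn/\sqrt k$ rounds suffice to leave fewer than $k$ players dissatisfied. On graphs with $D_0=\Theta(D)$, nearly that many are necessary for every distributed learning rule. A variant of fictitious play with one sample per round and short messages is thus close to optimal in its dependence on both the population and the network.

The lower bound loses a factor $k^\eta$, and it does not cover the case in which $\epsilon$ and $k/n$ are both constant. These gaps, and the optimal dependence on $\epsilon$ and $m$, remain open.
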